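# Guidance Weakens the Residual Certificate of Beckmann Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable Beckmann Maps (SBM) guide a one-step generator with its own predictions. Their idealized population update vanishes exactly at solutions of a guided conservation equation. We ask what follows when this update, the residual, is only small. We take Gaussian noise, smooth positive data densities on a compact manifold of codimension at least two, and guidance strength $\omega$. First, consider manifold-valued maps with a fixed Lipschitz bound that fix the data, on a thin tube around a manifold of positive dimension. An $L^2$ residual $\varepsilon$ then gives a worst-case error of exact order $\varepsilon$ for $\omega<2$, $\varepsilon\sqrt{\log(1/\varepsilon)}$ for $\omega=2$, and $\varepsilon^{2/\omega}$ for $\omega>2$. Second, without the range and Lipschitz restrictions, no estimate survives at any $\omega>1$. Smooth maps that fix the data and have arbitrarily small residual are dense among all square-integrable maps, so they approximately generate any law with finite variance. Noisy boundary supervision does not prevent this, whatever its weight. At $\omega=1$, by contrast, two such maps with residual $\varepsilon$ are within $2\varepsilon$ in $L^1$.

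## 1 Introduction

A Beckmann map sends noise to the endpoint of an autonomous flow. It is trained by asking it to be constant along that flow (Lee et al., 2026). SBM (Unneberg et al., 2026) adds classifier-free guidance (Ho and Salimans, 2022) by steering the flow with the difference between the map's conditional and null predictions. Its consistency theorem states that the population update is zero if and only if the guided conservation equation holds.

Training leaves a nonzero update, so the natural improvement of this theorem is an estimate: a small update should force a small error. Without guidance the estimate holds with constant one (Proposition 1). With guidance, the equation is tested along a flow that the map itself controls. We determine how much of the estimate remains.

Our contributions are:

1. **A sharp rate near the data.** For manifold-valued maps with a fixed Lipschitz bound on a thin tube, we prove matching upper and lower bounds for every $L^p$ norm of the residual, $p<\infty$, and every finite $\omega$. The rate changes from $\varepsilon$ to $\varepsilon^{p/\omega}$ at $\omega=p$. The lower bound holds for every manifold of positive dimension and every pair of densities in our setting (Theorems 2 and 3).

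2. **A global example.** For Gaussian data on a line, a map can satisfy the conservation equation on all but an $O(1/n)$ fraction of training inputs while its generated law is off by order $n^{-1/\omega}$ (Proposition 4).

3. **No estimate for unrestricted smooth maps.** For every $\omega>1$, a map and its residual can be prescribed independently, up to arbitrarily small $L^p$ error. This holds with or without noisy boundary supervision (Theorem 5).

All results concern the idealized population objectives analyzed in SBM.

### 1.1 Related work

**Beckmann maps.** Lee et al. (2026) prove exact transport and consistency of the unguided update. Unneberg et al. (2026) prove guided consistency, and local existence and uniqueness for $\omega$ close to one. They also give a continuum of solutions for two atoms, and a spurious solution with zero current for one atom. Their noisy boundary loss removes that spurious solution. These results concern exact solutions, and we know of no earlier bound on the error of a guided map in terms of its residual. We use their terminal estimates. Their zero-current example suggested an intermediate step in the proof of Theorem 5.

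**Estimation error under guidance.** Chidambaram et al. (2024) show that strong guidance can turn small score errors into samples outside the data support. Luo et al. (2026) show that guidance activates score errors that leave unguided marginals unchanged. Zhou (2026) shows that small score error does not ensure stability of discretized samplers. These works concern multistep samplers driven by a given approximate field. Here the field depends on the endpoint map being learned.

**Analytic ideas.** Near the data, the guided equation resembles the Briot–Bouquet type equations of Gérard and Tahara (1990), which have a regular solution and singular solutions with a fractional power. Our upper bound follows the fibers of a map, as in Hirsch's (1963) proof of the no-retraction theorem. Theorem 5 uses the idea that motion becomes cheap after compression into a thin set, which underlies the vanishing geodesic distances of Michor and Mumford (2005) and Jerrard and Maor (2019).

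## 2 Guided Beckmann maps and their residual

Except in Proposition 4, we work in the following setting.

> **Setting.** The source is $\mu_0=\mathcal N(0,I_d)$. The conditional law $\mu_1^c$ and the null law $\mu_1^\emptyset$ have smooth positive densities on a compact smooth embedded manifold $M\subset\mathbb R^d$ without boundary, of dimension $k$ and codimension $q\ge2$. We write $r(x)=\operatorname{dist}(x,M)$ and $\theta=1-1/\omega$, with $1\le\omega<\infty$.

Draw $x_0\sim\mu_0$, $x_1\sim\mu_1^c$ and $S\sim U(0,1)$ independently. Let $\rho_s$ be the density of $I_s=(1-s)x_0+sx_1$, and set

$$
\nu=\int_0^1\rho_s\,ds,\qquad h=\int_0^1\frac{\rho_s}{1-s}\,ds,\qquad V_c(x)=\frac{\nu(x)}{h(x)}\,\mathbb E[x_1-x_0\mid I_S=x].
$$

These functions are smooth off $M$. We also write $\nu$ for the law of $I_S$. The unguided current $J=hV_c$ is integrable and satisfies $\nabla\cdot J=\mu_0-\mu_1^c$.

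Let $T_\emptyset$ be the endpoint map of the analogous null current. The guided current of a map $T$ is $hV[T]$, and its *residual* is $R[T]$:

$$
V[T]=V_c+\theta\,(T-T_\emptyset),\qquad R[T]=\frac h\nu\,DT\,V[T].\tag{1}
$$

The stopped variation of the SBM transport loss in a direction $H$ is $-2\int H\cdot R[T]\,d\nu$. The clean boundary loss vanishes when $T$ fixes $M$. For such maps, $R[T]$ is therefore the whole population update.

Adding the noisy boundary loss at level $\gamma\in(0,1)$ with weight $\lambda\ge0$ changes the update to

$$
R_\lambda[T]=R[T]-\lambda\frac{\rho_\gamma}{\nu}\Bigl(\frac T\omega+\theta T_\emptyset-m_\gamma\Bigr),\qquad m_\gamma(x)=\mathbb E[x_1\mid I_\gamma=x].\tag{2}
$$

These formulas are from Unneberg et al. (2026, Appendices A.2 and A.3). The following elementary estimate is our baseline.

**Proposition 1 (The unguided certificate).** *Let $\omega=1$ and $\lambda\ge0$. If $T,T':\mathbb R^d\to\mathbb R^d$ are locally Lipschitz and agree on $M$, then*

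$$
\|T-T'\|_{L^1(\mu_0)}\le\|R_\lambda[T]-R_\lambda[T']\|_{L^1(\nu)}.
$$

All proofs are in Appendix A.

## 3 What a small residual certifies

### 3.1 Errors grow away from the data

A heuristic calculation shows the mechanism. Near a flat piece of $M$, a tangential error $e$ has residual proportional to

$$
-\partial_re+\frac\theta r\,(e+De\,e).
$$

Where the residual vanishes, a small error grows like $r^\theta$. A residual of order one in the layer $r<\delta$ has $L^p(\nu)$ norm of order $\delta^{1/p}$. It creates an error $\delta$ at the edge of the layer, which grows to $\delta^{1-\theta}=\delta^{1/\omega}$ farther out.

The nonlinear term could make matters worse, since it can focus trajectories into sets of small measure. The next theorem shows that under a Lipschitz bound it changes only the constant. Define

$$
U=\{r\le r_0\},\qquad\mathcal C_L=\{T:U\to M\;:\;T\text{ is }L\text{-Lipschitz},\ T=\mathrm{id}\text{ on }M\},
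$$

and let $\mu_U$ be $\mu_0$ conditioned on $U$.

**Theorem 2 (Two-sided weighted estimate).** *Let $k\ge1$ and $1\le\omega<\infty$. For every sufficiently large $L$, and every $r_0$ sufficiently small depending on $L$, there are a map $T_*\in\mathcal C_L$ and a constant $C$ with the following properties. The map $T_*$ is the endpoint map of its own guided current, and:*

*(a) Every $T\in\mathcal C_L$ satisfies*

$$
\|T-T_*\|_{L^1(\mu_U)}\le C\int_Ur^{-\theta}\,|R[T]|\,d\nu.
$$

*(b) For every continuous $f:[0,r_0]\to[0,1]$ there is $T_f\in\mathcal C_L$ with $|R[T_f]|\le Cf(r)$ almost everywhere and*

$$
W_1\bigl((T_f)_\#\mu_U,\,(T_*)_\#\mu_U\bigr)\ge C^{-1}\int_0^{r_0/2}t^{-\theta}f(t)\,dt.
$$

By (a), $T_*$ is the only map in $\mathcal C_L$ with zero residual. For weak guidance it thus agrees near $M$ with the local SBM solution. The maps $T_f$ also satisfy the bounds that define the controlled class in the SBM existence proof, with constants depending on $\omega$. Passing to that class does not improve the estimate.

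### 3.2 The rate changes at $\omega=p$

**Theorem 3 (Sharp modulus).** *In the situation of Theorem 2, let $1\le p<\infty$. As $\varepsilon\to0$,*

$$
\sup_{\substack{T\in\mathcal C_L\\ \|R[T]\|_{L^p(U,\nu)}\le\varepsilon}}\|T-T_*\|_{L^1(\mu_U)}\;\asymp\;
\begin{cases}
\varepsilon,&\omega<p,\\
\varepsilon\,\bigl(\log(1/\varepsilon)\bigr)^{1-1/p},&\omega=p,\\
\varepsilon^{p/\omega},&\omega>p.
\end{cases}
$$

*The same holds with the error measured by $W_1(T_\#\mu_U,(T_*)_\#\mu_U)$. The constants depend on the data, $\omega$, $p$, $L$ and $r_0$.*

For the mean squared residual the transition is at $\omega=2$. At $\omega=5$, a strength used in the SBM experiments, certifying error $\eta$ requires a mean squared residual of order $\eta^5$. Without guidance, order $\eta^2$ suffices.

**Example: Gaussian data on a line.** The same loss appears in the full generated law, even when the condition carries no information. In that case $T_\emptyset$ solves the guided equation at every strength.

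**Proposition 4.** *Let $d\ge3$, $\mu_0=\mathcal N(0,I_d)$, $M=\mathbb R\mathbf e_1$, and $\mu_1^c=\mu_1^\emptyset=\mathcal N(0,1)$ on $M$. Fix $1\le\omega,p<\infty$. For all small $\delta>0$ there is a map $T:\mathbb R^d\to M$ fixing $M$ such that, with $C$ independent of $\delta$:*

- *$T-T_\emptyset$ is $C$-Lipschitz;*
- *$R[T]$ vanishes outside a closed set of $\nu$-measure at most $C\delta$, and $\|R[T]\|_{L^p(\nu)}\le C\delta^{1/p}$;*
- *$T_\#\mu_0$ has $W_1$-distance at least $C^{-1}\delta^{1/\omega}$ from both $\mu_1^c$ and $(T_\emptyset)_\#\mu_0$.*

Take $\delta=1/(2Cn)$. With probability at least one half, the conservation equation then holds exactly near each of $n$ independent training inputs. The generated law is still off by order $n^{-1/\omega}$.

### 3.3 Nearly stationary maps are dense

We now allow all smooth maps into $\mathbb R^d$, a class on which Proposition 1 applies when $\omega=1$.

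**Theorem 5 (No global certificate).** *Let $\omega>1$, $\lambda\ge0$, $\gamma\in(0,1)$ and $1\le p<\infty$. The pairs*

$$
(T,\,R_\lambda[T]),\qquad T-\mathrm{id}\in C_c^\infty(\mathbb R^d\setminus M;\mathbb R^d),
$$

*are dense in $L^p(\mu_0)\times L^p(\nu)$. The same holds if $T_\emptyset$ is replaced by any Lipschitz map that fixes $M$.*

*In particular, for every law $\pi$ on $\mathbb R^d$ with finite $p$th moment and every $\varepsilon>0$, some smooth $T$ with zero clean boundary loss satisfies*

$$
\|R_\lambda[T]\|_{L^p(\nu)}<\varepsilon,\qquad W_p(T_\#\mu_0,\pi)<\varepsilon.
$$

Since $T$ controls its own flow, a small oscillation of $T$ can squeeze most of the volume into thin bundles of trajectories. The prediction can be changed inside these bundles at little cost in $L^p$, after which the bundles expand again.

Thus the smooth maps that fix $M$ and have residual at most $\varepsilon$ form a set of $L^1(\mu_0)$-diameter at most $2\varepsilon$ when $\omega=1$. They form a dense set as soon as $\omega>1$.

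## 4 Limitations and conclusion

**Limitations.** Theorems 2 and 3 are local and require manifold-valued maps. In Theorem 5 the derivatives of $T$ are not bounded uniformly in $\varepsilon$. The small quantity there is the population update, and the sampled transport loss may be large. We do not claim that training reaches these maps. The practical SBM recipe freezes the guide, reweights the loss, and confines guidance to a time band away from the data. Our theorems do not cover that recipe.

**Future work.** Theorem 2 identifies the weight $r^{-\theta}$ as the one that restores a linear local estimate. No smaller power works, as (b) shows for $f$ concentrated near zero. Whether this weight helps training remains open.

**Conclusion.** The SBM consistency theorem has a quantitative version for Lipschitz manifold-valued maps near the data. For the $L^2$ residual its optimal exponent is $\min\{1,2/\omega\}$, with a logarithm at $\omega=2$. For unrestricted smooth maps, no $L^p$ version with $p<\infty$ holds at any $\omega>1$.

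## A Proofs

### A.1 The unguided certificate

*Proof of Proposition 1.* Put $e=T-T'$ and $\Delta=R_\lambda[T]-R_\lambda[T']$. At $\omega=1$, equation (2) gives $De\,J=\nu\Delta+\lambda\rho_\gamma e$. Hence $\psi=\min\{|e|,N\}$ satisfies $-J\cdot\nabla\psi\le\nu|\Delta|$ almost everywhere.

Since $J\in L^1$, the identity $\nabla\cdot J=\mu_0-\mu_1^c$ can be tested against $\chi\psi$ for a smooth compactly supported cutoff $0\le\chi\le1$. As $\psi=0$ on $M$,

$$
\int\chi\psi\,d\mu_0\le\int|\Delta|\,d\nu+N\|J\|_{L^1}\|\nabla\chi\|_\infty.
$$

Let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$, and then let $N\to\infty$. ∎

### A.2 Characteristics in the tube

Let $\Pi$ be the nearest-point projection onto $M$. Write $x=y+r\xi$ with $y=\Pi(x)$, so that $w=(y,\xi)$ lies in the unit normal bundle $\Sigma\subset\mathbb R^{2d}$. Let $P_y$ and $P_y^\perp$ be the tangential and normal projections, and put $\ell(r)=1+|\log r|$.

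We use two facts from Unneberg et al. (2026, Appendix A.4), valid on a small tube.

1. $h\asymp r^{-q}$ and $\nu\asymp r^{1-q}$.
2. The map $T_\emptyset$ is Lipschitz, and the functions
$$
\frac{P_yV_c}{r},\qquad\frac{P_y^\perp V_c+r\xi}{r^2\ell(r)},\qquad\frac{T_\emptyset-y}{r}
$$
are bounded and Lipschitz in $w$, uniformly in $r$.

Consequently

$$
d\nu\asymp dw\,dr,\qquad d\mu_0\asymp r^{q-1}dw\,dr,\qquad|R[T]|\asymp r^{-1}|DT\,V[T]|.\tag{3}
$$

For $z\in M$ set $V_z=V_c+\theta(z-T_\emptyset)$ and $a=(z-y)/r$. Fix $\Lambda\ge1$ and consider the region $|a|\le\Lambda$. We write $\mathcal O(m)$ for a function bounded by $C_\Lambda m$ whose increments at fixed $r$ are bounded by $C_\Lambda m\,(|\Delta w|+|\Delta a|)$.

Expanding $z=\Pi(z)$ around $y$ gives

$$
P_y^\perp a=r\int_0^1(1-t)\,D^2\Pi(y+tra)[a,a]\,dt=\mathcal O(r).\tag{4}
$$

The function $v=\bigl(P_yV_c-\theta(T_\emptyset-y)\bigr)/r$ is bounded and Lipschitz in $w$, independently of $\Lambda$. By fact 2 and (4),

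$$
V_z/r=-\xi+v+\theta a+\mathcal O(r\ell),\qquad P_y^\perp(v+\theta a)=\mathcal O(r).
$$

Along $V_z$ we have $\dot r=\xi\cdot V_z$, $\dot y=D\Pi(x)V_z$ and $r\dot\xi=V_z-\dot y-\dot r\xi$. Moreover $D\Pi(x)=P_y+\mathcal O(r)$. For $r_0$ small depending on $\Lambda$, we can therefore use $r$ as the clock:

$$
\xi\cdot V_z=-r\bigl(1+\mathcal O(r\ell)\bigr),\qquad\frac{dy}{dr}=-v-\theta a+\mathcal O(r\ell),\qquad\frac{d\xi}{dr}=\mathcal O(\ell).\tag{5}
$$

A *characteristic* of a map $T$ is a solution of (5) with $z=T(x)$.

### A.3 Maps with a prescribed residual

Since $k\ge1$, we can fix a unit vector $\zeta$ such that the tangent field $g(z)=P_z\zeta$ is not identically zero on $M$.

**Lemma 6.** *There are $\Lambda$ and $L_0$ such that, for all small $r_0$ and every continuous $f:[0,r_0]\to[0,1]$, some $T_f\in\mathcal C_{L_0}$ has the following properties. The function $a_f=(T_f-y)/r$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in $w$. Along the characteristics of $T_f$,*

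$$
\frac{dT_f}{dr}=f(r)\,g(T_f).\tag{6}
$$

*Proof.* Let $C_0$ bound $|v|$, $|g|$, $\operatorname{Lip}_wv$ and $\operatorname{Lip}g$. Set $K=\omega(2C_0+1)$ and $\Lambda=3K$.

*Solve outward.* Fix $0<\delta<r_0$. From each point at radius $\delta$, start with $z=y$ and solve (5) together with $dz/dr=f(r)g(z)$. Since $ra=z-y$,

$$
r^{1-\theta}a(r)=\int_\delta^rt^{-\theta}\bigl[f\,g(z)+v+\mathcal O(t\ell)\bigr]\,dt.\tag{7}
$$

While $|a|\le\Lambda$, the bracket is at most $2C_0+1$ for small $r_0$. As $\int_0^rt^{-\theta}dt=\omega r^{1-\theta}$, we get $|a|\le K<\Lambda$. The solution therefore continues to $r_0$.

*Compare two solutions.* While $|\Delta a|\le\Lambda|\Delta w|$, equation (5) gives $|d\Delta w/dr|\le C_\Lambda\ell\,|\Delta w|$. For small $r_0$, the values of $|\Delta w|$ at any two radii then differ by a factor of at most two. Since $\Delta z=\Delta y+t\Delta a$, the increment of the bracket in (7) is at most $(2C_0+1)|\Delta w(t)|$. Hence $|\Delta a(r)|\le2K|\Delta w(r)|$, which strictly improves the assumed bound. The bound thus holds up to $r_0$.

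It follows that $w(\delta)\mapsto w(r)$ is a continuous injection of $\Sigma$ that maps each component into itself. By invariance of domain and compactness it is onto. Define $T^\delta=z$ along these solutions, and $T^\delta=y$ for $r\le\delta$.

*Lipschitz bound.* At fixed $r$ we have $|\Delta y|+r|\Delta\xi|\le C|\Delta x|$, so $|\Delta T^\delta|\le C\Lambda|\Delta x|$. Along a solution, $|dx/dr|\le C\Lambda$ and $|dT^\delta/dr|\le1$. Compare two points by first moving one of them to the radius of the other, using normal segments where $r\le\delta$. This gives the Lipschitz constant $L_0=C\Lambda^2$, independent of $\delta$, $f$ and $r_0$.

*Pass to the limit.* Let $T_f$ be a uniform subsequential limit as $\delta\to0$. It inherits these bounds. Its characteristic equation is Lipschitz in $w$, so its characteristics are limits of those of $T^\delta$ on compact subintervals of $(0,r_0]$. The integral form of (6) passes to the limit. ∎

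Let $T_*$ be the map obtained for $f=0$, and put $a_*=(T_*-y)/r$. This map is constant along its characteristics, and $|T_*(x)-x|\le Cr$. It is therefore the endpoint map of its own current.

*Proof of Theorem 2(b).* At points of differentiability, (6) reads $DT_f\,V[T_f]=(\xi\cdot V[T_f])\,f\,g(T_f)$. By (3) and (5), $|R[T_f]|\le Cf(r)$.

Put $e=T_f-T_*$. Equation (4) gives $|P_y^\perp e|\le Cr|e|$. Moving $x$ in a direction $u\in T_yM$ gives $dr=0$, $dy=u+O(r|u|)$ and $d\xi=O(|u|)$. Since $T_*=y+ra_*$ with $a_*$ Lipschitz in $w$, we conclude that

$$
DT_*\,e=e+O(r|e|)
$$

wherever $T_*$ is differentiable. At such points also $DT_*\,V[T_f]=\theta\,DT_*\,e$.

The characteristic flow of $T_f$ is locally bi-Lipschitz. So $T_*$ is differentiable at almost every point of almost every characteristic, and there

$$
\frac{de}{dr}=f\,g(T_f)+\frac\theta r\,e+O(\ell\,|e|).
$$

The function $G=r^{-\theta}e$ tends to zero as $r\to0$, because $|e|\le2\Lambda r$. It satisfies $G'=r^{-\theta}f\,g(T_f)+O(\ell|G|)$.

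Let $\mathcal I(r)=\int_0^rt^{-\theta}f(t)\,dt$. Grönwall's inequality gives $|G|\le C\mathcal I$. Along the characteristic between $M$ and $x$, the value of $T_f$ stays within $Cr$ of $y=\Pi(x)$. Integrating once more,

$$
T_f(x)-T_*(x)=r^\theta\,\mathcal I(r)\,\bigl[g(y)+O(r\ell(r))\bigr].
$$

Now $\zeta\cdot g=|g|^2$ has positive integral over $\Sigma$. By (3), for small $r_0$,

$$
\int_U\zeta\cdot(T_f-T_*)\,d\mu_0\gtrsim\int_0^{r_0}r^{q-1+\theta}\,\mathcal I(r)\,dr\gtrsim\mathcal I(r_0/2).
$$

The function $z\mapsto\zeta\cdot z$ is 1-Lipschitz, so this bounds $W_1$ from below. ∎

### A.4 The upper bound

The flow of an arbitrary $T\in\mathcal C_L$ may distort volume by a power of $r$ that depends on $L$. Integrating along that flow would lose the exponent. We integrate along the fibers of $T$ instead.

**Lemma 7 (Fiber estimate).** *Let $B_j$ be the ball of radius $j$ about the origin in $\mathbb R^k$. Let $\Gamma:B_2\times[0,r]\to\mathbb R^k$ be $K$-Lipschitz, with $\Gamma(u,0)=u$ and $Kr<1/2$. Put*

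$$
E=\partial_t\Gamma-\frac\theta t\,D_u\Gamma\,(\Gamma-u).
$$

*Then*

$$
r^{-\theta}\int_{B_1}|\Gamma(u,r)-u|\,du\le(K+2)^k\int_0^r\!\!\int_{B_2}t^{-\theta}|E|\,du\,dt.
$$

*Proof.* Extend $\Gamma-u$ constantly in $t$ beyond $r$, then oddly to $t<0$, and mollify with a radial kernel. On $B_{7/4}\times[0,r]$ this gives smooth maps with $\Gamma(u,0)=u$, $|\partial_t\Gamma|\le K$ and $\|D_u\Gamma\|\le K+2$. Their functions $E$ are uniformly bounded and converge almost everywhere. Since $t^{-\theta}$ is integrable, it suffices to treat these smooth maps.

By Sard's theorem, almost every $z\in B_1$ is a regular value of $\Gamma$ and of $\Gamma(\cdot,r)$. On the fiber $\Gamma^{-1}(z)$ we have $|u-z|\le Kt<1/2$. The fiber is thus a compact one-dimensional manifold whose boundary lies in the faces $t=0$ and $t=r$. Its only point on the bottom face is $(z,0)$. The arc starting there must end at some point $(u_z,r)$.

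Let $G=t^{-\theta}(\Gamma-u)$. It tends to zero at the start of this arc and equals $r^{-\theta}(z-u_z)$ at the end.

With $A=D_u\Gamma$, consider the vector

$$
N=\bigl(-\operatorname{adj}(A)\,\partial_t\Gamma,\ \det A\bigr).
$$

It satisfies $D\Gamma\,N=0$, so it is tangent to the fibers. Its entries are the maximal minors of $D\Gamma$ up to sign, so $|N|$ is the coarea Jacobian. Using $\operatorname{adj}(A)A=(\det A)I$, we find

$$
DG\,N=t^{-\theta}\operatorname{adj}(A)\,\partial_t\Gamma-\theta\,t^{-\theta-1}(\det A)(\Gamma-u)=t^{-\theta}\operatorname{adj}(A)\,E.
$$

The coarea formula now gives

$$
r^{-\theta}\int_{B_1}|z-u_z|\,dz\le\int_{B_1}\int_{\Gamma^{-1}(z)}\frac{|DG\,N|}{|N|}\,d\mathcal H^1\,dz\le(K+2)^{k-1}\iint t^{-\theta}|E|.
$$

Finally, $|\Gamma(z,r)-z|=|\Gamma(z,r)-\Gamma(u_z,r)|\le(K+2)|z-u_z|$. ∎

*Proof of Theorem 2(a).* Put $e=T-T_*$ and $V_*=V[T_*]$. Then $|e|\le Cr$ and $V[T]=V_*+\theta e$.

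*Straighten the reference flow.* By (5) and Lemma 6, the characteristic field of $T_*$ has size and Lipschitz constant $O(\ell(r))$ on $\Sigma$. This is integrable at zero. The flow from $r=0$ therefore defines uniformly bi-Lipschitz bijections of $\Sigma$.

Let $X(\bar w,r)$ be the point at radius $r$ on the characteristic issuing from $\bar w=(\bar y,\bar\xi)$. The map $X$ is Lipschitz, and it is locally bi-Lipschitz for $r>0$. Moreover $d\nu\asymp d\bar w\,dr$, and

$$
T_*(X)=\bar y,\qquad\partial_rX=\frac{V_*}{\xi\cdot V_*},\qquad X-\bar y=r(\xi-a_*).
$$

The last expression has Lipschitz constant $O(r)$ in $\bar w$.

*Pass to charts.* Choose finitely many charts $\varphi:B_3\to M$, smooth up to the boundary, such that the sets $\varphi(B_1)$ cover $M$. Trivialize $\Sigma$ over each, writing $\bar w=(\varphi(u),\eta)$ with $\eta\in S^{q-1}$. For fixed $\eta$, set

$$
\Gamma(u,r)=\varphi^{-1}\bigl(T(X(u,\eta,r))\bigr).
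$$

For $r_0$ small depending on $L$, this map satisfies the hypotheses of Lemma 7, and $|\Gamma-u|\asymp|e|$.

Since $D_uX=D\varphi(u)+O(r)$, we have $e=\varphi(\Gamma)-\varphi(u)=D_uX\,(\Gamma-u)+O(r|e|)$. The chain rule, together with $-1/r=1/(\xi\cdot V_*)+O(\ell)$, gives almost everywhere

$$
D\varphi(\Gamma)\,E=\frac{DT\,V_*}{\xi\cdot V_*}-\frac\theta r\,DT\,e+O(|e|)=\frac{DT\,V[T]}{\xi\cdot V_*}+O(\ell|e|).
$$

By (3), $|E|\le C\bigl(|R[T]|+\ell|e|\bigr)$.

*Sum.* Let $\mathcal D(r)=r^{-\theta}\int_\Sigma|e(X(\bar w,r))|\,d\bar w$, which is bounded. Apply Lemma 7, integrate over $\eta$, and sum over the charts:

$$
\mathcal D(r)\le C\int_U r(x)^{-\theta}|R[T](x)|\,d\nu(x)+C\int_0^r\ell(t)\,\mathcal D(t)\,dt.
$$

Grönwall's inequality and (3) finish the proof. ∎

### A.5 The sharp modulus

*Proof of Theorem 3.* The $W_1$ error is at most the $L^1$ error. It suffices to bound the latter from above and the former from below.

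For $T\in\mathcal C_L$ we have $|V[T]|\le Cr$, so $R[T]$ is bounded. Let $f(t)$ be the average of $|R[T]|$ over $\Sigma$ at radius $t$. Then $f\le C$, and $\|f\|_{L^p(0,r_0)}\le C\varepsilon$ by (3). With $p'$ the conjugate exponent, Theorem 2(a) bounds the error by

$$
C\int_0^{r_0}t^{-\theta}f\,dt\le C\delta^{1/\omega}+C\varepsilon\,\|t^{-\theta}\|_{L^{p'}(\delta,r_0)}.
$$

The last norm is $O(1)$ if $\omega<p$, is $O(|\log\delta|^{1-1/p})$ if $\omega=p$, and is $O(\delta^{1/\omega-1/p})$ if $\omega>p$. Taking $\delta=\varepsilon^p$ gives the upper bounds.

For the lower bounds, apply Theorem 2(b) to the following profiles, where $c_0>0$ is a small constant.

| Regime | $f(t)$ | $\delta$ | Order of $\int_0^{r_0/2}t^{-\theta}f$ |
|---|---|---|---|
| $\omega<p$ | $c_0\varepsilon$ | not used | $\varepsilon$ |
| $\omega=p$ | $\min\{1,(\delta/t)^{1/p}\}$ | $c_0\varepsilon^p/\log(1/\varepsilon)$ | $\delta^{1/p}\log(1/\delta)$ |
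| $\omega>p$ | $(1-t/\delta)_+$ | $c_0\varepsilon^p$ | $\delta^{1/\omega}$ |

In each case $\|R[T_f]\|_{L^p(U,\nu)}\le C\|f\|_{L^p}\le\varepsilon$. ∎

### A.6 Gaussian data on a line

*Proof of Proposition 4.* Write $x=(u,x')$, $r=|x'|$ and $\sigma^2=s^2+(1-s)^2\in[\tfrac12,1]$. Gaussian conditioning gives $V_c=(F,-x')$, where

$$
F(u,r)=u\,\langle\beta\rangle,\qquad\beta=\frac s{\sigma^2}-1=\frac{(1-s)(2s-1)}{\sigma^2}\in[-1,1].
$$

Here $\langle\cdot\rangle$ is the average over $s\in(0,1)$ with weight proportional to

$$
(1-s)^{-d}\,\sigma^{-1}\exp\Bigl(-\frac{r^2}{2(1-s)^2}-\frac{u^2}{2\sigma^2}\Bigr).
$$

For a function $\phi$ of $s$ we have $\partial_u\langle\phi\rangle=-u\operatorname{Cov}(\phi,\sigma^{-2}-1)$, and $0\le\sigma^{-2}-1\le4s$.

*Estimates on the field.* For $r\le1$ and bounded $u$, rescaling $1-s$ by $r$ gives $\langle1-s\rangle=O(r)$. This uses $d\ge3$. Hence $\partial_u^jF=O(r)$ for $j\le2$.

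For $r\le1$ we also have $\langle\beta\rangle\le Cr$ uniformly in $u$. Indeed, $\beta\le2(1-s)\mathbf 1_{s>1/2}$. On $s>1/2$ the factor $e^{-u^2/2\sigma^2}$ increases with $s$, so it can only lower the conditional mean of $1-s$.

For $r\ge1$ and $|u|\le Cr$, divide the weight by its value at $s=0$. The result is at most $Ce^{-r^2s/2}$, and it is bounded below on $s\le r^{-2}/2$. Thus $\langle s^j\rangle=O(r^{-2j})$. Since $0\le\beta+1\le2s$, we obtain $\partial_u^j(F+u)=O(r^{-1-j})$ for $j\le2$.

*The null map.* Trajectories solve $du/dr=-F/r$. By the first two estimates, each stays bounded as $r\to0$ and converges to a limit $y(u,r)$. Thus $T_\emptyset=y\,\mathbf e_1$. Conversely, each $y$ determines one trajectory $u(y,r)$, and $|\beta|\le1$ gives $|u|\le C(1+r)$ for $|y|\le2$.

We use $(y,r)$ as coordinates and set

$$
b=\frac{\partial y}{\partial u}=\exp\int_0^r\partial_uF\,\frac{dt}t.
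$$

Then $\partial_y\log b=\int_0^rb^{-1}\,\partial_u^2F\,dt/t$. For $|y|\le2$, the estimates above give $|b-1|+|\partial_yb|=O(r)$ when $r\le1$. When $r\ge1$ they give $b\asymp1/r$ and $\partial_yb=O(1/r)$. In particular,

$$
\int_0^\infty\sup_{|y|\le2}\bigl(|b-\mathbf 1_{r\le1}|+|\partial_yb|\bigr)\,\frac{dr}r<\infty.\tag{8}
$$

*The perturbed map.* For $T=(y+e)\mathbf e_1$, the field $V[T]$ acts on functions of $(y,r)$ as $-r\partial_r+\theta be\,\partial_y$. Fix a nonzero $\psi\in C_c^\infty(-1,1)$ with $\psi\ge0$, and put $e=r\psi(y)$ for $r\le\delta$.

For $r\ge\delta$, hold $z=y_0+\delta\psi(y_0)$ constant along the characteristic through $(y_0,\delta)$. That is, set $y=z-e$ with

$$
r\,\frac{de}{dr}=\theta\,b(z-e,r)\,e,\qquad e(\delta)=\delta\psi(y_0).
$$

Let $m(r)=\delta^{1/\omega}\min\{r,1\}^\theta$. By (8), $e\asymp m\,\psi(y_0)$. For small $\delta$ the perturbed characteristics therefore stay in $|y|\le2$.

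With primes denoting derivatives in $y_0$,

$$
r\,\frac{d}{dr}\frac{e'}m=\theta\,(b-\mathbf 1_{r\le1})\,\frac{e'}m+\theta\,\frac em\,\partial_yb\;(z'-e').
$$

Grönwall's inequality and (8) give $|e'|\le Cm$. So $y_0\mapsto y$ is a diffeomorphism of $\mathbb R$ at every radius. This defines $T$ globally, with $R[T]=0$ for $r>\delta$.

On the support of $e$, the quantities $b$, $\partial_ye$, $e/r$ and $\partial_ry=bF/r$ are uniformly bounded. So is $\partial_re$ at fixed $y$, which equals $\theta be(1+\partial_ye)/r$ for $r>\delta$. Hence $e$ is uniformly Lipschitz in $x$.

*Residual and error.* For $r<\delta$ we have $|DT\,V[T]|\le Cr$. Also $r(I_S)=(1-S)|x_0'|$, where $x_0'$ is the normal part of $x_0$, so $rh/\nu=\mathbb E[\,|x_0'|\mid I_S]$. By Jensen's inequality,

$$
\|R[T]\|_{L^p(\nu)}^p\le C\,\mathbb E\bigl[|x_0'|^p\,\mathbf 1_{(1-S)|x_0'|\le\delta}\bigr]\le C\delta.
$$

Likewise $\nu\{r\le\delta\}\le\delta\,\mathbb E|x_0'|^{-1}\le C\delta$.

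Both $\mu_1^c$ and $(T_\emptyset)_\#\mu_0$ are centered, the latter by symmetry. The first coordinate of $T_\#\mu_0$ has mean $\int e\,d\mu_0\gtrsim\delta^{1/\omega}$. This bounds both distances from below. ∎

### A.7 Density of nearly stationary maps

**Lemma 8.** *Let $O\subset\mathbb R^d$ be bounded and open, with $d\ge2$, and let $1\le p<\infty$. Let $Z_0$ be a Lipschitz vector field on $O$. The pairs $(Z,\,DZ\,Z)$, where $Z-Z_0$ is Lipschitz with compact support in $O$, are dense in $L^p(O)\times L^p(O)$.*

*Proof.* **Step 1: switch a field on or off.** Let $X$ be a smooth nonvanishing field on a bounded open set $O'$, with $X$ and $DX$ bounded. Let $\{a_0,a_1\}=\{0,1\}$. We claim that there are smooth fields $Z$, equal to $a_0X$ outside compact subsets of $O'$, with

$$
(Z,\,DZ\,Z)\to(a_1X,\;a_1DX\,X)\quad\text{in }L^p(O').\tag{9}
$$

When $a_1=0$, they can be chosen to vanish on open subsets whose measure tends to $|O'|$.

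First take $X=\mathbf e_1$ on $(0,1)\times Q$, where $Q=(0,1)^{d-1}$. Fix a small $\kappa>0$ and a cutoff $\chi\in C_c^\infty(0,1)$ equal to one on $[\kappa,1-\kappa]$. Let $B_\delta$ be a small ball about the center of $Q$, and let $\psi$ be a cutoff equal to one on $B_\delta$ and supported in $B_{2\delta}$. Both cutoffs take values in $[0,1]$.

Choose a smooth family of diffeomorphisms $Y_t$ of $Q$, equal to the identity near $\partial Q$, such that

$$
Y_t=\mathrm{id}\ \text{ for }t\notin(\kappa,1-\kappa),\qquad|Y_t(B_\delta)|\ge1-\kappa\ \text{ for }t\in[2\kappa,1-2\kappa].
$$

To obtain it, take a compactly supported field that generates dilation about the center on a concentric cube of volume $1-\kappa$. Run its flow for a long time and then back.

Extend $\psi$ and $Y_t-\mathrm{id}$ periodically. For an integer $N$, define

$$
a(t,\eta)=a_0+(a_1-a_0)\chi(t)\psi(\eta),\qquad Z\Bigl(t,\frac{Y_t(\eta)}N\Bigr)=a(t,\eta)\Bigl(1,\frac{\partial_tY_t(\eta)}N\Bigr).
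$$

This field equals $a_0\mathbf e_1$ near the boundary of the cube, and $|Z|\le2$ for large $N$. We have $a=a_1$ on an open subset of the cube of measure at least $1-5\kappa$. Since $Z$ is tangent to the curves of constant $\eta$,

$$
DZ\,Z=a\,\partial_t\Bigl[a\Bigl(1,\frac{\partial_tY_t}N\Bigr)\Bigr]=a\,\partial_ta\;\mathbf e_1+O_{\kappa,\delta}(1/N).
$$

Wherever $\partial_ta\ne0$, we have $Y_t=\mathrm{id}$ and $\eta\in B_{2\delta}$ modulo periods. The first term therefore has $L^p$ norm at most $C_\kappa\delta^{(d-1)/p}$. Choosing $\kappa$, then $\delta$, then $N$ proves the claim on the unit cube. Scaling gives it on any cube.

In general, $X$ can be straightened to $\mathbf e_1$ near each point. Cover all but an arbitrarily small part of $O'$ by finitely many disjoint images of cubes, each compactly contained in such a chart. Under a chart $\Psi$, the convective derivative becomes $D\Psi\,(DZ\,Z)+D^2\Psi[Z,Z]$. Since $|Z|\le2$, the convergence (9) transfers.

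**Step 2: stop the given field.** Choose a cutoff $\chi\in C_c^\infty(O)$ equal to one on an open set $O''$ of nearly full measure. Replace $Z_0$ by

$$
X=Z_0+\chi\,(\widetilde Z_0+v_0-Z_0),
$$

where $\widetilde Z_0$ is a mollification and $v_0$ is a constant vector. If the mollification scale and $v_0$ are small enough, $X$ and $DX$ have bounds independent of $\chi$. For all but countably many $v_0$, the zero set of $X$ in $O''$ is null.

Apply Step 1 on $O''\cap\{X\ne0\}$ with $a_0=1$ and $a_1=0$. We obtain an admissible field $Z$ that vanishes on an open set $O_0$ of nearly full measure, with $(Z,DZ\,Z)$ arbitrarily small in $L^p(O)$.

**Step 3: insert the target.** Approximate the target pair by constants $(u_j,A_j)$, with $u_j\ne0$, on finitely many disjoint balls in $O_0$, and by zero elsewhere. By Vitali's covering theorem we may make the balls arbitrarily small while keeping the same finite set of values. On a ball with center $x_j$, put

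$$
X_j(x)=u_j+\frac{u_j\cdot(x-x_j)}{|u_j|^2}\,A_j.
$$

On a small ball this field does not vanish, and $(X_j,DX_j\,X_j)$ is uniformly close to $(u_j,A_j)$. Apply Step 1 in each ball with $a_0=0$ and $a_1=1$. ∎

*Proof of Theorem 5.* We need two properties of the null map: it is locally Lipschitz on an open set $O_*\subset\mathbb R^d\setminus M$ of full measure, and $|T_\emptyset(x)-x|\le Cr(x)$. Both are clear for a Lipschitz map fixing $M$.

For the ideal null map, almost every trajectory ends on $M$ (Lee et al., 2026, Proposition 1). The points whose trajectories enter the open tube thus form an open set of full measure. Near each such point, $T_\emptyset$ is a smooth flow map followed by a Lipschitz map. The bound on $|T_\emptyset(x)-x|$ holds on the tube by Appendix A.2, and elsewhere because $M$ is bounded.

*The identity has finite residual.* Since $r(I_S)\le(1-S)|x_1-x_0|$,

$$
|R[\mathrm{id}](x)|\le C\,\mathbb E\bigl[\,|x_1-x_0|\;\big|\;I_S=x\bigr],
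$$

and this lies in $L^p(\nu)$. Comparing Gaussian kernels over the compact set $M$ gives $\rho_\gamma\le C\rho_s$ for $s\le\gamma/2$, so $\rho_\gamma\le C\nu$. The bracket in (2) grows at most linearly. Hence $R_\lambda[\mathrm{id}]\in L^p(\nu)$.

*Use the guided field as the unknown.* Put $W=V_c-\theta T_\emptyset$. Because $\theta>0$, the relation $Z=V[T]=W+\theta T$ determines $T$, and $\theta\,DT\,V[T]=DZ\,Z-DW\,Z$. Equation (2) becomes

$$
R_\lambda[T]=\alpha\,(DZ\,Z-B_1Z-B_0),\qquad\alpha=\frac h{\theta\nu},\tag{10}
$$

where $\alpha$, $1/\alpha$, $B_0$ and $B_1$ are locally bounded on $O_*$ and do not depend on $T$.

Let $(\widehat T,\widehat R)\in L^p(\mu_0)\times L^p(\nu)$ be the target. Choose a bounded open set $O$ with closure in $O_*$, outside which both the target and $(\mathrm{id},R_\lambda[\mathrm{id}])$ have small norm. On $O$, both measures are comparable to Lebesgue measure. Apply Lemma 8 with $Z_0=V[\mathrm{id}]$ and the target pair

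$$
\bigl(\widehat Z,\ \widehat R/\alpha+B_1\widehat Z+B_0\bigr),\qquad\widehat Z=W+\theta\widehat T.
$$

Set $T=\mathrm{id}+(Z-Z_0)/\theta$, extended by the identity outside $O$. By (10), $(T,R_\lambda[T])$ is close to $(\widehat T,\widehat R)$.

Finally, mollify $T-\mathrm{id}$. The supports stay in a compact subset of $O$, the maps converge uniformly, and their derivatives converge boundedly almost everywhere. The residuals therefore converge in $L^p(\nu)$. This proves density.

For the last assertion, $\mu_0$ has no atoms, so $\pi=\widehat T_\#\mu_0$ for some $\widehat T\in L^p(\mu_0)$. Take $\widehat R=0$ and use $W_p(T_\#\mu_0,\pi)\le\|T-\widehat T\|_{L^p(\mu_0)}$. ∎
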